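# On Handling Free Variables with Few Linear Solves: An Interior-Point Method with Nearly Monotone Scalings

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interior-point method can accommodate $p$ free variables without altering the positive definite matrix that it factors. The usual price is $p$ extra solves with that matrix per iteration, or $\tilde O(p\sqrt\nu)$ solves in all for a symmetric cone of rank $\nu$. We show that most of this price can be avoided. Given a bound on the trace of a primal-dual solution with zero gap, a randomized method working in exact arithmetic reaches accuracy $\varepsilon$ with the usual $\tilde O(\sqrt\nu)$ factorizations. It needs only $\tilde O(p+\sqrt\nu)$ solves for linear programs and for cones with blocks of bounded size, and $\tilde O(p+p^{1/3}\sqrt\nu)$ solves for arbitrary symmetric cones. Here $\tilde O$ hides logarithmic factors, including $\log(1/\varepsilon)$. The method steers its iterates away from the central path so that its scalings almost never decrease. An example shows that along the central path itself, a preconditioner for the free variables may require $\Omega(p\sqrt\nu)$ rank-one updates.

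**Keywords:** Interior-point method, semidefinite programming, free variables, Schur complement, preconditioning, complexity.

## 1 Introduction

Interior-point methods (IPMs) are the standard tool for solving linear, second-order cone, and semidefinite programs (LP, SOCP, and SDP) to high accuracy. For a standard-form problem over a symmetric cone $K$ of rank $\nu$, they need $O(\sqrt\nu)$ iterations per digit (Nesterov and Nemirovskii, 1994). Each iteration factors a positive definite *normal matrix* $N$ and solves a few linear systems with it. Large instances are tractable mainly when $N$ is sparse or otherwise structured.

Many models also contain free variables. They lead to the primal problem

$$\min\{c^Tx+g^Tz : Ax+Ez=b,\ x\in K\} \tag{1}$$

and its dual

$$\max\{b^Ty : A^Ty+s=c,\ E^Ty=g,\ s\in K\}, \tag{2}$$

where $A$ is $m\times n$ and $E$ is $m\times p$.

Anjos and Burer (2007) compare several ways of retaining a Cholesky factorization for (1–2), and they prove global convergence for the regularization of Mészáros (1998). Polynomial bounds for regularized methods have been obtained since (Pougkakiotis and Gondzio, 2022). All of these devices, however, change the matrix being factored. Splitting $z$, placing it in a second-order cone, and regularizing it each replace $N$ by a matrix $N+E\Theta E^T$, which a single dense column of $E$ fills completely. Eliminating $z$ (Kobayashi et al., 2007) changes $A$ itself.

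It is therefore natural to ask how much the free variables cost if $N$ is left alone. We know of three approaches of this kind.

- **Bordering.** One forms the $p\times p$ Schur complement $E^TN^{-1}E$, as is done for dense columns (Choi et al., 1990; Andersen, 1996). This takes $p$ solves per iteration, hence $\tilde O(p\sqrt\nu)$ in total. Leaving $p$ columns out of a preconditioner (Gondzio et al., 2022) similarly creates up to $p$ outlying eigenvalues in every iteration.

- **Decomposition.** Following Benders (1962), one searches for $z$ by a cutting-plane method. About $\tilde O(p)$ standard-form subproblems suffice (Lee et al., 2015), and solving each by an IPM again gives $\tilde O(p\sqrt\nu)$ solves.

- **Quasi-Newton updates.** One carries an approximation from each iteration to the next (see Gondzio and Sobral, 2019). The result closest to ours is that of Vladu (2023). Building on Dunagan and Harvey (2007), he follows the central path of a *strongly* self-concordant barrier in dimension $p$, such as the LP barrier, with $\tilde O(\sqrt{p\nu})$ gradient evaluations.

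In each case, a power of $p$ multiplies $\sqrt\nu$.

In this paper, we show that for LP the two costs add rather than multiply, and that the overhead is small for every symmetric cone. Let $d$ be the largest ratio of dimension to rank among the irreducible blocks of $K$. Thus $d=1$ for LP, $d=(r+1)/2$ for semidefinite blocks of order $r$, and $d=r/2$ for second-order cones of dimension $r$. Given a bound on the trace of a solution with zero gap, our method solves (1–2) to accuracy $\varepsilon$, with high probability, using $\tilde O(\sqrt\nu)$ factorizations of normal matrices and

$$\tilde O\big(p+\min\{p,d\}^{1/3}\sqrt\nu\big) \tag{3}$$

solves with them (Theorem 5.1). Up to logarithmic factors, this has two consequences:

- When $d$ is bounded, $\sqrt\nu$ free variables can be added without increasing the classical bound on the number of solves.
- When $p\ge\nu^{3/4}$, the entire run takes no more solves than one iteration of bordering, whatever the symmetric cone.

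The main new ingredient is an IPM whose scalings are nearly monotone (Theorem 3.1). On average, at most one eigenvalue of the scaling is lowered in every three iterations, and this rate can be made as small as desired. A Schur complement depends monotonically on the scaling. A $p\times p$ matrix that moves monotonically through a bounded range can be tracked with $\tilde O(p)$ rank-one updates, however long the run is.

### 1.1 Some remarks

First, our results concern complexity. We assume exact real arithmetic, including spectral decompositions, and we make no claims about floating-point behavior or practical speed.

Second, for large blocks we do not reach the bound $\tilde O(p+\sqrt\nu)$. A factor $p^{1/3}$ remains in (3), and we do not know whether it is necessary. A term of order $p$ is to be expected. We access $E$ only through products with vectors, and in that model even least squares in $p$ unknowns needs $\Omega(p)$ products to reach polynomially small error (Braverman et al., 2020).

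Finally, the case $A=I$ is already of interest. Then (1) is a linear matrix inequality in $p$ variables, solves are trivial, and (3) counts evaluations of the matrix pencil and its adjoint.

### 1.2 Structure of this paper

Section 2 fixes the notation and the cost model and rewrites (1–2) in homogeneous form. Section 3 presents and analyzes the nearly monotone method. Section 4 recalls the preconditioner of Dunagan and Harvey (2007) in the form that we need. Section 5 combines the two and proves (3). Section 6 gives the example concerning the central path, and Section 7 lists open questions.

## 2 The Basic Framework

We use standard facts about symmetric cones from Faraut and Korányi (1994). Let $K^0$ be the interior of $K$ and $e$ its identity element, and choose coordinates that are orthonormal for the trace inner product. Every $u$ has a spectral decomposition $u=\sum_{i=1}^\nu\lambda_ie_i$, where the *frame* $e_1,\dots,e_\nu\in K$ is orthonormal and sums to $e$. We have $\operatorname{tr}u=e^Tu=\sum_i\lambda_i$, and $u\in K$ if and only if all $\lambda_i\ge0$. The inverse $u^{-1}$ and the positive part $u_+$ are defined through the eigenvalues, and $u_+$ is the projection of $u$ onto $K$.

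For vectors, $u\preceq v$ means $v-u\in K$. For symmetric matrices, $\preceq$ is the semidefinite order. Note that $\pm u\preceq\|u\|e$ for every $u$, and that $\|u\|\le\operatorname{tr}u$ for $u\in K$.

For $a=\sum_i a_ie_i\in K^0$, let $S(a)$ be the quadratic representation of $a^{1/2}$. For LP it is $\operatorname{Diag}(a)$, and for SDP it is the map $u\mapsto a^{1/2}ua^{1/2}$. It has the following properties.

- **(S1)** $S(a)$ is symmetric, maps $K$ onto $K$, and satisfies $S(a)e_i=a_ie_i$. Its eigenvalues lie in $[\min_ia_i,\max_ia_i]$. If $a'$ has the same frame as $a$, then $S(a)S(a')=S(\sum_ia_ia_i'e_i)$.
- **(S2)** $\det S(a)=\prod_ia_i^{d_i}$, where $d_i\le d$ is the ratio of dimension to rank of the block containing $e_i$.
- **(S3)** The derivative of $u\mapsto u^{-1}$ at $a$ is $-S(a)^{-2}$.
- **(S4)** If $D$ is a product of maps of the form $S(a)$, then $DD^T=S(De)^2$.

We call such a product $D$ a *scaling*.

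Throughout, $A$ has full row rank, $E$ has full column rank, and $p\ge1$. A *normal matrix* is a matrix

$$N(w):=AS(w)^2A^T,\qquad w\in K^0 .$$

A *solve* is the solution of one linear system with a normal matrix that has already been factored. Each solve may be accompanied by:

- $O(1)$ products of $A$, $E$, or their transposes with a vector;
- $O(1)$ cone operations, namely spectral decompositions and applications or updates of a scaling, its inverse, or their transposes;
- $O(n+p^2)$ further arithmetic operations.

Our bounds on the number of solves account for all work other than factoring normal matrices.

Fix $\omega\ge1$. An *$\omega$-bounded solution* is a primal-dual feasible point with zero gap and $\operatorname{tr}x+\operatorname{tr}s\le\omega$. An *$\varepsilon$-solution* is a point $(x,z,y,s)$ that satisfies all the linear equations of (1–2) exactly, together with

$$c^Tx+g^Tz=b^Ty,\qquad x\succeq-\varepsilon e,\qquad s\succeq-\varepsilon e,\qquad \operatorname{tr}x+\operatorname{tr}s\le\omega+\varepsilon .$$

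If an $\omega$-bounded solution $(x^*,z^*,y^*,s^*)$ exists, the objective value of an $\varepsilon$-solution is within $\varepsilon\omega$ of optimal, because $x^Ts^*$ and $s^Tx^*$ are both at least $-\varepsilon\omega$. We do not assume interior feasibility.

We now homogenize the optimality conditions, in the spirit of Ye et al. (1994). Consider vectors $(x,s,\tau,\xi)$ and the cone $K':=K\times K\times\mathbb R_+^2$, with identity $e'$ and rank $\nu'=2\nu+2$. Put

$$L_0:=\ker A\times\operatorname{range}A^T\times\{0\}\times\mathbb R,\qquad C(z,\tau):=\big(A^T(AA^T)^{-1}(\tau b-Ez),\ \tau c,\ \tau,\ 0\big).$$

The $p+1$ columns of $C$ are independent modulo $L_0$. The subspace $L_1:=L_0+\operatorname{range}C$ consists of the vectors for which $Ax+Ez=\tau b$ and $A^Ty+s=\tau c$ hold for some $z$ and $y$. These are then given by

$$z=(E^TE)^{-1}E^T(\tau b-Ax),\qquad y=(AA^T)^{-1}A(\tau c-s).$$

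Using these formulas for $z$ and $y$, define

$$B^T(x,s,\tau,\xi):=\big(E^Ty-\tau g,\ \ c^Tx+g^Tz-b^Ty,\ \ \operatorname{tr}x+\operatorname{tr}s+\xi-\omega\tau\big)$$

and

$$L:=L_1\cap\ker B^T. \tag{4}$$

We delete redundant columns of $B$, so that the remaining ones, at most $p+2$, are independent modulo $L_1^\perp$. Once $AA^T=N(e)$ and $E^TE$ have been factored, a product with $B$, $C$, or their transposes takes $O(1)$ solves.

**Lemma 2.1.** *If $L\cap K'=\{0\}$, then there is no $\omega$-bounded solution. If $u\in K'\cap(e'+L)$ and $\operatorname{tr}u\ge\nu'+(\omega+1)/\varepsilon$, then $(x,s,\tau,\xi):=u-e'$ yields the $\varepsilon$-solution $(x,z,y,s)/\tau$.*

*Proof.* An $\omega$-bounded solution gives an element of $L\cap K'$ with $\tau=1$. For the second claim, the last equation defining $L$ gives $\operatorname{tr}(u-e')=(\omega+1)\tau$, so $\tau\ge1/\varepsilon$. Since $x\succeq-e$, $s\succeq-e$, and $\xi\ge-1$, dividing by $\tau$ gives all the required relations. □

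It thus suffices to find a point of large trace in $K'\cap(e'+L)$.

## 3 An Interior-Point Method with Nearly Monotone Scalings

In this section, $K$ is any symmetric cone of rank $\nu$ and $L$ is any subspace. The method maintains a point $u$, a dual vector $v$, and a scaling $D$. We write

$$\bar u:=D^{-1}u,\qquad \bar v:=D^Tv,\qquad \bar e:=D^{-1}e,$$

and we let $P$ be the orthogonal projector onto $D^{-1}L$. A parameter $\kappa\ge1$ controls how strongly decreases are resisted. We set

$$\rho:=0.01,\qquad \alpha:=\frac{\rho}{4\sqrt\nu},\qquad \theta:=\frac{\rho\alpha}{\kappa}.$$

The iterates will stay in the neighborhood

$$\mathcal N:=\Big\{(u,v,D):\ 0.975\,e\preceq\bar u\preceq e,\ \ \|\bar u^{-1}-\bar v\|\le\rho/2,\ \ \|(I-P)(\bar u-\bar e)\|\le2\theta\Big\}.$$

A standard short-step method would replace $v$ by $(1-\alpha)v$ and take the Newton-type step $Pf$, where

$$f:=\bar u^{-1}-(1-\alpha)\bar v .$$

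Its progress is measured by the decay of $v^Tu^*$ for $u^*\in L\cap K$. Our starting observation is that subtracting a further element of $K$ from $v$ can only speed up this decay. We use this freedom to push upward wherever $u$ has fallen below $De$. The shortfall is measured by

$$\psi(\bar u):=\tfrac12\|(e-\bar u)_+\|^2 .$$

This is half the squared distance from $\bar u$ to $e+K$. Hence $\psi$ is convex, and its gradient $-(e-\bar u)_+$ is 1-Lipschitz. Our step is $\Delta:=P(f+h^*)$, where

$$h^*:=\operatorname{argmin}\Big\{\tfrac12\|h\|^2+\kappa\,\psi\big(\bar u+P(f+h)\big):\ \|h\|\le\rho\Big\}. \tag{5}$$

Algorithm 1 allows this step to be computed inexactly.

> **Algorithm 1** Nearly Monotone Interior-Point Method
>
> Let $\kappa\ge1$ and $T>\nu$ be given. Set $u=v=e$, $D=I$, and $k^*:=\lceil(2/\alpha)\ln(2T)\rceil$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. If $\operatorname{tr}u\ge T$ or $k=k^*$, then stop.
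> 2. Find a vector $u^+$ such that
> $$\|u^+-\bar u-\Delta\|\le4\theta,\qquad\|(I-P)(u^+-\bar e)\|\le\theta. \tag{6}$$
> 3. Set $v^+:=\bar u^{-1}-(u^+-\bar u)$.
> 4. Write $u^+=\sum_i\lambda_ie_i$. Let $\varphi_i:=1$ if $0.975\le\lambda_i\le1$ and $\varphi_i:=\lambda_i$ otherwise. Let $\varphi:=\sum_i\varphi_ie_i$.
> 5. Replace $(u,v,D)$ by $(Du^+,\ D^{-T}v^+,\ DS(\varphi))$.
>
> **end for**

We say that eigenvalue $i$ is *lowered* when $\varphi_i<1$. In an iteration with no lowered eigenvalue, $DD^T$ can only grow in the semidefinite order.

**Theorem 3.1.** *All iterates of Algorithm 1 lie in $\mathcal N$, and the following hold.*

*(a) At most $k/(3\kappa)$ eigenvalues are lowered in the first $k$ iterations together.*

*(b) Every iterate satisfies $\|\bar e\|\le\kappa\nu/(2\alpha)$ and $\frac{\alpha}{\kappa\nu}\,e\preceq De\preceq2Te$.*

*(c) If the algorithm stops with $\operatorname{tr}u<T$, then $L\cap K=\{0\}$. Otherwise, $u^\circ:=e+DP(\bar u-\bar e)$ lies in $K\cap(e+L)$ and $\operatorname{tr}u^\circ\ge T/2$.*

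The iteration bound $k^*=O(\sqrt\nu\ln(2T))$ does not depend on $\kappa$. For $\kappa>k^*/3$, the scalings are exactly monotone.

The theorem rests on the following description of a single iteration, which is proved in Section 3.1.

**Lemma 3.2.** *Suppose that $(u,v,D)\in\mathcal N$ and that the iteration lowers $j$ eigenvalues. Then the next iterate lies in $\mathcal N$, and*

$$v^+\preceq(1-\alpha/2)\bar v+r\quad\text{for some } r \text{ with } Pr=0,\ \ \|r\|\le\kappa\sqrt\nu/10, \tag{7}$$

$$\psi(\bar u_{\rm next})\le\psi(\bar u)+\rho^2/\kappa-3\rho^2j . \tag{8}$$

*Proof of Theorem 3.1.* The initial triple lies in $\mathcal N$, so all iterates do. Part (a) follows by summing (8), since $\psi(e)=0$ and $\psi\ge0$. For the other parts, note that $\bar v\succeq0.99e$ on $\mathcal N$.

For (b), take the inner product of (7) with $\bar e\in K$. Since $Pr=0$,

$$\bar e^Tr=\bar u^Tr-\big((I-P)(\bar u-\bar e)\big)^Tr\le(\sqrt\nu+2\theta)\|r\|\le\kappa\nu/5 .$$

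Therefore $e^Tv_{\rm next}\le(1-\alpha/2)e^Tv+\kappa\nu/5$. Initially $e^Tv=\nu$, so by induction $e^Tv\le0.4\,\kappa\nu/\alpha$. It follows that

$$\|\bar e\|\le\operatorname{tr}\bar e\le\bar e^T\bar v/0.99=e^Tv/0.99\le\kappa\nu/(2\alpha).$$

Applying $D$ to $\bar e\preceq\|\bar e\|e$ gives the lower bound on $De$. The upper bound holds initially. An iteration is carried out only when $\operatorname{tr}u<T$, and (9) below shows that $\varphi\preceq1.025e$. Hence

$$D_{\rm next}e=D\varphi\preceq(1.025/0.975)\,u\preceq2Te .$$

For (c), let $u^*\in L\cap K$ be nonzero. The vector $D^{-1}u^*$ lies in $K$ and is orthogonal to $r$. So (7) shows that each iteration multiplies $v^Tu^*$ by at most $1-\alpha/2$. After $k$ iterations,

$$0.99\operatorname{tr}(D^{-1}u^*)\le v^Tu^*\le\exp(-\alpha k/2)\operatorname{tr}u^* .$$

Also $D^{-1}u^*\preceq\operatorname{tr}(D^{-1}u^*)\,\bar u/0.975$. Applying $D$ gives

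$$u^*\preceq2\exp(-\alpha k/2)(\operatorname{tr}u^*)\,u .$$

Taking traces, we obtain $\operatorname{tr}u\ge\frac12\exp(\alpha k/2)$, which is at least $T$ when $k=k^*$. This proves the first claim.

Finally, $u^\circ-e\in L$ by construction, and

$$D^{-1}u^\circ=\bar u-(I-P)(\bar u-\bar e)\succeq\bar u-2\theta e\succeq\bar u/2 .$$

Thus $u^\circ\succeq u/2$, which proves the second claim. □

### 3.1 Proof of Lemma 3.2

Assume that $(u,v,D)\in\mathcal N$. Then

$$\|f\|\le\|\bar u^{-1}-\bar v\|+\alpha\|\bar u^{-1}\|\le\rho/2+\alpha\sqrt\nu/0.975\le\rho .$$

Hence $\|\Delta\|\le2\rho$, and $\delta:=u^+-\bar u$ satisfies $\|\delta\|\le2\rho+4\theta\le0.025$. Consequently,

$$0.95\,e\preceq w\preceq1.025\,e\quad\text{for all } w\in\operatorname{conv}\{\bar u,\ \bar u+\Delta,\ u^+\}. \tag{9}$$

In particular, every $\varphi_i$ lies in $[0.95,1.025]$. We prove the three assertions of the lemma in turn.

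**Proposition 3.3.** *The next iterate lies in $\mathcal N$.*

*Proof.* We have $\bar u_{\rm next}=S(\varphi)^{-1}u^+=\sum_i(\lambda_i/\varphi_i)e_i$, whose eigenvalues lie in $[0.975,1]$.

By (S3),

$$(u^+)^{-1}-v^+=(\bar u+\delta)^{-1}-\bar u^{-1}+\delta=\int_0^1\big(I-S(\bar u+t\delta)^{-2}\big)\delta\,dt .$$

By (9) and (S1), this vector has norm at most $0.11\cdot0.025$. Since

$$\bar u_{\rm next}^{-1}-\bar v_{\rm next}=S(\varphi)\big((u^+)^{-1}-v^+\big)$$

and $1.025\cdot0.11\cdot0.025<\rho/2$, the second condition holds.

By (6), $u^+-\bar e$ is within distance $\theta$ of $D^{-1}L$. Applying $S(\varphi)^{-1}$ to both the vector and the subspace multiplies the distance by at most $1/0.95$. This gives the third condition. □

**Proposition 3.4.** *Relation (7) holds.*

*Proof.* Let $a:=(e-\bar u-\Delta)_+\in K$. The optimality condition of (5) is $(1+\sigma)h^*=\kappa Pa$ for some $\sigma\ge0$. Hence $\Delta=P(f+\lambda a)$ with $0<\lambda\le\kappa$, and

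$$\bar u^{-1}-\Delta=(1-\alpha)\bar v-\lambda a+r,\qquad r:=(I-P)(f+\lambda a).$$

By (9), $\|r\|\le\rho+0.05\,\kappa\sqrt\nu\le\kappa\sqrt\nu/10$. By (6), $v^+\preceq\bar u^{-1}-\Delta+4\theta e$. The claim follows because $\lambda a\succeq0$ and $4\theta e\preceq(\alpha/2)\bar v$. □

**Proposition 3.5.** *Relation (8) holds.*

*Proof.* The vector $h=-f$ is feasible in (5). Comparing it with $h^*$ gives

$$\psi(\bar u+\Delta)\le\psi(\bar u)+\rho^2/(2\kappa).$$

By (9), $\|\nabla\psi\|\le0.05\sqrt\nu$ between $\bar u+\Delta$ and $u^+$. Passing to $u^+$ therefore adds at most $0.2\,\theta\sqrt\nu=\rho^2/(20\kappa)$.

The rescaling replaces each eigenvalue of $u^+$ outside $[0.975,1]$ by $1$ and keeps the others. For an eigenvalue above $1$, this does not change $\psi$. For each lowered eigenvalue, it reduces $\psi$ by at least $\frac12(0.025)^2>3\rho^2$. □

### 3.2 Other Methods That Modify the Path or the Scaling

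Several features of Algorithm 1 have precedents. The use of a scaling that lags behind the iterate goes back to Karmarkar (1984). Lee and Sidford (2014) and Cohen et al. (2021) choose steps with the help of an auxiliary potential, and Mądry (2013) perturbs the problem along the way to obtain a better-behaved path. Monotone rescaling appears in the projection algorithm of Chubanov (2015), whose bound on the number of rescalings is linear in the dimension. It also appears in reweighted least-squares methods such as that of Ene and Vladu (2019), whose iteration count is polynomial in $1/\varepsilon$.

To our knowledge, Theorem 3.1 is the first result to combine nearly monotone scalings with the iteration bound $O(\sqrt\nu\log(1/\varepsilon))$. It is this combination that we need below.

## 4 The Preconditioning Approach of Dunagan and Harvey

Let $G$ be a positive definite matrix of order $p'$ that is available only through products with vectors. Let $J$ be a stored nonsingular matrix, and put $M:=J^TGJ$. We call $J$ *good* if $\|I-M/4\|\le0.98$.

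Suppose that $J$ is good, and let $t$ be even with $0.98^t\le\zeta$. The symmetric operator

$$H:=\tfrac14J\sum_{i=0}^{t-1}(I-M/4)^iJ^T=JM^{-1}\big(I-(I-M/4)^t\big)J^T$$

then satisfies

$$(1-\zeta)G^{-1}\preceq H\preceq G^{-1}. \tag{10}$$

It can be applied with $O(\ln(1/\zeta))$ products with $G$.

Dunagan and Harvey (2007) improve a preconditioner by a rank-one update whenever an iterative method stalls, and Vladu (2023) extends their analysis to a changing matrix. We use their potential, together with a random test that certifies that $J$ is good.

The procedure $\mathrm{Refresh}(G,J)$ works in *rounds*. A round draws $z$ uniformly from the unit sphere and repeats the following steps $t_0$ times.

1. If $z^TMz<\frac14\|z\|^2$, set $a:=z/\|z\|$, update $J\leftarrow J(I+aa^T)$, and start a new round.
2. If $\|Mz\|^2>4z^TMz$, set $a:=Mz/\|Mz\|$, update $J\leftarrow J(I-\frac12aa^T)$, and start a new round.
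3. Otherwise, set $z\leftarrow z-Mz/4$.

The procedure returns when a round ends without an update. Such a round is *faulty* if $J$ is not good.

A *chain* is a sequence of positive definite matrices $G^0,G^1,\dots$ in which consecutive terms are comparable in the semidefinite order. Its *variation* is $\sum_i|\ln\det G^{i+1}-\ln\det G^i|$.

**Lemma 4.1.** *(a) Suppose that initially $J^TG^0J=I$, and that Refresh is applied, in order, to some of the terms of a chain of variation $V$. Then at most $3V$ updates occur in total.*

*(b) Given everything that precedes it, a round is faulty with probability at most $\sqrt{p'}\,(97/98)^{t_0}$.*

*Proof.* For (a), consider

$$\Gamma:=\ln\det(I+M)-\tfrac12\ln\det M-p'\ln2 .$$

This quantity is nonnegative, and it is zero initially. As $M$ increases, $\ln\det(I+M)$ increases, whereas $\ln\det(I+M)-\ln\det M=\ln\det(I+M^{-1})$ decreases. A step along the chain therefore changes $\Gamma$ by at most half the absolute change in $\ln\det G$. These steps add at most $V/2$ in total.

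An update multiplies $J$ by $I+(\sigma-1)aa^T$ with $\sigma\in\{2,\frac12\}$. By the rank-one determinant formula, it multiplies $\exp\Gamma$ by

$$\sigma(1-\beta)+\beta/\sigma,\qquad \beta:=a^T(I+M)^{-1}a .$$

In step 1, we have $\sigma=2$ and $\beta\ge1/(1+a^TMa)\ge4/5$. In step 2, we have $\sigma=\frac12$ and $a^TM^{-1}a<\frac14$, so $1-\beta=a^T(I+M^{-1})^{-1}a\ge4/5$. In both cases the factor is at most $4/5$. The number of updates is thus at most $V/(2\ln\frac54)\le3V$.

For (b), whenever step 3 is reached,

$$\|z-Mz/4\|^2\le\|z\|^2-\tfrac14z^TMz\le\tfrac{15}{16}\|z\|^2\le0.97^2\|z\|^2 .$$

If $J$ is not good, then $I-M/4$ has a unit eigenvector $w$ whose eigenvalue exceeds $0.98$ in absolute value. A round without an update then requires $|w^Tz|\le(97/98)^{t_0}$ for the initial $z$. For $z$ uniform on the sphere, the event $|w^Tz|\le\gamma$ has probability at most $\sqrt{p'}\,\gamma$. □

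## 5 The Number of Solves with Free Variables

We now run Algorithm 1 on the cone $K'$ and the subspace (4), with $\alpha$ and $\theta$ defined from $\nu'$. It remains to approximate $P$ cheaply.

Let $P_0$ and $P_1$ be the orthogonal projectors onto $D^{-1}L_0$ and $D^{-1}L_1$. The scaling $D$ is block diagonal, with blocks $D_x$ and $D_s$ acting on the two copies of $K$. By (S4), applying $P_0$ takes one solve with $N(D_xe)$ and one with $N((D_se)^{-1})$. Define

$$T_1:=(I-P_0)D^{-1}C,\qquad T_2:=P_1D^TB,\qquad G_i:=T_i^TT_i\quad(i=1,2).$$

The matrices $G_i$ are positive definite and have order at most $p+2$. Moreover,

$$P_1=P_0+T_1G_1^{-1}T_1^T,\qquad P=P_1-T_2G_2^{-1}T_2^T. \tag{11}$$

Forming and factoring $G_1$ and $G_2$ costs $O(p)$ solves. We do this only twice: at the start, when it also reveals any redundant columns of $B$, and at the end. In between, we use

$$\tilde P_1:=P_0+T_1H_1T_1^T,\qquad \tilde G_2:=B^TD\tilde P_1D^TB,\qquad \tilde P:=\tilde P_1-\tilde P_1D^TBH_2B^TD\tilde P_1 .$$

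Here $H_1$ and $H_2$ are the operators in (10) for the pairs $(G_1,J_1)$ and $(\tilde G_2,J_2)$, with

$$\zeta:=\min\Big\{\frac{\theta_1}{5},\ \frac1{4(p+2)}\Big\},\qquad \theta_1:=\frac{\theta\alpha}{\kappa\nu'} .$$

None of these operators is formed explicitly.

> **Algorithm 2** Nearly Monotone Interior-Point Method (with Free Variables)
>
> Let $\omega$ and $\varepsilon$ be given. Set $q:=\min\{p,d\}$, $\kappa:=q^{2/3}$, and $T:=2\big(\nu'+(\omega+1)/\varepsilon\big)$.
>
> Form $G_1$ and $G_2$ for $D=I$, and choose $J_i$ with $J_i^TG_iJ_i=I$.
>
> Run Algorithm 1 on $(K',L)$, computing $u^+$ in each iteration as follows.
>
> 1. Factor the two normal matrices that define $P_0$.
> 2. Call $\mathrm{Refresh}(G_1,J_1)$ and then $\mathrm{Refresh}(\tilde G_2,J_2)$.
> 3. Consider (5) with $\tilde P$ in place of $P$. By the accelerated projected gradient method, find a feasible $\tilde h$ within distance $\theta/2$ of its minimizer.
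> 4. Set $u^+:=\bar e+\tilde P(\bar u-\bar e+f+\tilde h)$.
>
> If the run stops with $\operatorname{tr}u<T$, report that no $\omega$-bounded solution exists. Otherwise, compute $u^\circ$ exactly from (11) and return the point given by Lemma 2.1.

Our main result is the following.

**Theorem 5.1.** *Let $K$ be a symmetric cone of rank $\nu$, let $A$ have full row rank, and let $E$ have full column rank $p\ge1$. Let $\omega\ge1$ and $\varepsilon,\eta\in(0,\frac12]$, and put*

$$\Lambda:=\ln(2n\omega/\varepsilon),\qquad \ell:=\ln(2n\Lambda/\eta).$$

*For a suitable test length $t_0=O(\ell)$, the following holds in exact arithmetic with probability at least $1-\eta$. Algorithm 2 either returns an $\varepsilon$-solution of (1–2) or correctly reports that no $\omega$-bounded solution exists. It factors $O(\sqrt\nu\,\Lambda)$ normal matrices and performs*

$$O\Big(\big(p+\min\{p,d\}^{1/3}\sqrt\nu\big)\,\Lambda\,\ell^3\Big)$$

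*solves. All implied constants are absolute.*

The proof uses three propositions. The first is where the near monotonicity of the scalings enters.

**Proposition 5.2.** *As long as (6) has held in every iteration, the successive values of $G_1$ are terms of a chain of variation $O(p\Lambda+qk^*/\kappa)$. The same is true of $G_2$.*

*Proof.* Let $U$ be a subspace, and let $F$ have at most $p+2$ columns, independent modulo $U$. For a positive definite $W$, define $G[W]$ by

$$z^TG[W]z:=\min_{w\in U}\ (Fz-w)^TW(Fz-w).$$

Then $G_1=G[(DD^T)^{-1}]$ with $(U,F)=(L_0,C)$, and $G_2=G[DD^T]$ with $(U,F)=(L_1^\perp,B)$.

If $W\preceq W'\preceq\gamma W$, then $G[W]\preceq G[W']\preceq\gamma G[W]$. We claim that

$$0\le\ln\frac{\det G[W']}{\det G[W]}\le\min\Big\{(p+2)\ln\gamma,\ \ln\frac{\det W'}{\det W}\Big\}. \tag{12}$$

Only the last bound needs proof. Take a basis of $U$, append the columns of $F$, and complete the result to a basis of the whole space. Block elimination in this basis writes $\det W$, up to a constant, as a product of three determinants. They belong to the restriction of $W$ to $U$, to $G[W]$, and to a final Schur complement. Each is nondecreasing in $W$, so the middle one cannot grow by a larger factor than their product.

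Now split each update of the scaling into two half-steps,

$$D\ \to\ DS(\varphi^-)\ \to\ DS(\varphi^-)S(\varphi^+)=DS(\varphi),$$

where $\varphi^-$ and $\varphi^+$ have eigenvalues $\min\{\varphi_i,1\}$ and $\max\{\varphi_i,1\}$. The matrix $DD^T$ does not increase in the first half-step and does not decrease in the second. The corresponding values of $G_i$ therefore form a chain.

Suppose that an iteration lowers $j$ eigenvalues. If $j=0$, the first half-step changes nothing. Otherwise, by (S1), (S2), and (12), it changes $\ln\det G_i$ by at most

$$2\ln(1/0.95)\min\{p+2,\ dj\}\le qj .$$

By Theorem 3.1(a), the first half-steps contribute at most $qk^*/(3\kappa)$ to the variation.

The second half-steps all move $\ln\det G_i$ in the same direction. Their total contribution is thus at most that of the first half-steps plus the absolute net change of $\ln\det G_i$. By Theorem 3.1(b) and (S4), the eigenvalues of $DD^T$ always lie between $(\alpha/(\kappa\nu'))^2$ and $4T^2$. Since $\nu,p,\kappa\le n$, the net change is $O(p\Lambda)$. □

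**Proposition 5.3.** *If $J_1$ is good, then $(1-\zeta)G_2\preceq\tilde G_2\preceq G_2$. If $J_2$ is good as well, then $\|\tilde P-P\|\le\theta_1$.*

*Proof.* Let $Z:=P_1-\tilde P_1$. By (10) and (11), $0\preceq Z\preceq\zeta P_1$. This gives the first claim, and also $\tilde P_1=(I-Z)P_1$.

If $J_2$ is good, then $(1-\zeta)G_2^{-1}\preceq H_2\preceq(1-\zeta)^{-1}G_2^{-1}$. Hence $T_2H_2T_2^T$ is within $2\zeta$ of the projector $T_2G_2^{-1}T_2^T$ in norm. Comparing

$$\tilde P=P_1-Z-(I-Z)T_2H_2T_2^T(I-Z)$$

with (11) gives $\|\tilde P-P\|\le\zeta+2\zeta+2\zeta\le\theta_1$. □

**Proposition 5.4.** *Suppose that (6) has held in all earlier iterations and that $\|\tilde P-P\|\le\theta_1$. Then the vector $u^+$ of Algorithm 2 satisfies (6), and computing it takes $O(\sqrt\kappa\,\ell)$ applications of $\tilde P$.*

*Proof.* Let $\Phi$ be the objective of (5), and let $\tilde\Phi$ be the same function with $\tilde P$ in place of $P$. Both are 1-strongly convex.

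The gradient of $\tilde\Phi$ is $(1+4\kappa)$-Lipschitz and costs two applications of $\tilde P$. Also $\tilde\Phi\ge0$ and $\tilde\Phi(0)\le\kappa\nu'$. Starting from $h=0$, the accelerated projected gradient method therefore has objective error at most

$$(\kappa\nu'+\rho^2)\big(1-(1+4\kappa)^{-1/2}\big)^i$$

after $i$ steps (Nesterov, 2004, Section 2.2). By strong convexity, an error of $\theta^2/8$ suffices to give $\tilde h$. This is reached after $O(\sqrt\kappa\,\ell)$ steps.

For $\|h\|\le\rho$, we have $\|\nabla\psi(\bar u+P(f+h))\|\le0.05\sqrt{\nu'}$. Hence

$$\|\nabla\Phi(h)-\nabla\tilde\Phi(h)\|\le\kappa\theta_1\big(0.05\sqrt{\nu'}+4\rho\big)\le\theta/2 .$$

By strong convexity, the two minimizers differ by at most $\theta/2$, so $\|\tilde h-h^*\|\le\theta$.

Let $w:=\bar u-\bar e+f+\tilde h$. Theorem 3.1(b) gives $\|w\|\le\kappa\nu'/\alpha$. Thus $u^+$ is within distance $\theta$ of

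$$\bar e+Pw=\bar u+\Delta+P(\tilde h-h^*)-(I-P)(\bar u-\bar e).$$

The left-hand side gives the second inequality in (6). The right-hand side gives the first, since its last two terms have norms at most $\theta$ and $2\theta$. □

*Proof of Theorem 5.1.* We have $k^*=O(\sqrt\nu\,\Lambda)$ and $q/\kappa=\sqrt\kappa=q^{1/3}$.

Consider the run up to its first faulty round, if there is one. By induction, Propositions 5.3 and 5.4 show that (6) holds in every completed iteration. Theorem 3.1 and Proposition 5.2 therefore apply.

Insert the detour $G_2,\tilde G_2,G_2$ into the chain for $G_2$ at each iteration. By Proposition 5.3, the result is still a chain. Each detour adds at most $-2(p+2)\ln(1-\zeta)\le1$ to its variation. Every round of Refresh, except the last one in each call, makes an update. By Lemma 4.1(a), the number of rounds is at most some

$$R=O\big(p\Lambda+qk^*/\kappa+k^*\big)=O\big((p+q^{1/3}\sqrt\nu)\Lambda\big).$$

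Choose $t_0=O(\ell)$ so that $R\sqrt{p+2}\,(97/98)^{t_0}\le\eta$. A first faulty round would have to be among the first $R$ rounds. By Lemma 4.1(b) and a union bound, there is none with probability at least $1-\eta$. In that case, the output is correct by Theorem 3.1(c) and Lemma 2.1.

It remains to count the work. Each iteration factors two normal matrices. A product with $G_1$ takes $O(1)$ solves, a product with $\tilde P_1$ or $\tilde G_2$ takes $O(\ell)$, and a product with $\tilde P$ takes $O(\ell^2)$. All rounds together therefore take $O(R\ell^2)$ solves. Computing the vectors $u^+$ takes $O(k^*\sqrt\kappa\,\ell^3)$ solves. The initial and final exact computations take $O(p)$ solves, which also cover their $O(p^3)$ arithmetic operations. Adding these terms gives the stated bound. □

## 6 Comparison with the Central Path

One may ask whether the steering in Algorithm 1 is needed, or whether a sharper analysis of the usual central path would bound the number of preconditioner updates equally well. The following example shows that it would not.

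Let $j,r,k$ be positive integers. For $i=1,\dots,j$, take free variables $t_i,v_i\in\mathbb R$ and $Z_i\in\mathbb R^{2\times r}$. Minimize $\sum_iv_i$ subject to

$$\begin{pmatrix}F_i&Z_i\\ Z_i^T&I_r\end{pmatrix}\succeq0,\qquad F_i:=\begin{pmatrix}1&t_i\\ t_i&v_i\end{pmatrix},$$

and to $k$ copies of each constraint $t_i\ge0$. Taking $x$ to be the vector of slacks gives an instance of (1) with

$$A=I,\qquad p=j(2r+2),\qquad \nu=j(k+r+2),\qquad d=(r+3)/2\le p .$$

Let $x(\mu)$ be the central point, which minimizes $\sum_iv_i/\mu-\ln\det x$. Let $G(\mu):=E^TN(x(\mu))^{-1}E$ be the Schur complement of the free variables there.

**Proposition 6.1.** *Let $\gamma\ge1$ and $k\ge\max\{r,8\gamma\}$. Suppose that a matrix $\hat G(\mu)$ satisfies $\hat G(\mu)\preceq G(\mu)\preceq\gamma\hat G(\mu)$ as $\mu$ decreases from $8/k$ to $2/k$. Then the ranks of the changes made to $\hat G$ sum to at least*

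$$jr\big\lfloor\sqrt{k/(8\gamma)}\big\rfloor=\Omega\big(\sqrt{pd\nu/\gamma}\big).$$

*Proof.* The determinant of the $i$-th matrix constraint is $\det(F_i-Z_iZ_i^T)$. Minimizing successively over $Z_i$, $v_i$, and $t_i$ shows that the central point has

$$Z_i=0,\qquad v_i=t^2+\mu,\qquad t_i=t:=\sqrt{k\mu/2}.$$

Thus $t$ ranges over $[1,2]$.

By (S3), $G(\mu)$ is the Hessian of the barrier with respect to the free variables. Consider a direction that changes only the matrices $Z_i$, by $aw_i^T$, where $a\in\mathbb R^2$ and $w_i\in\mathbb R^r$. In this direction, the quadratic form of $G(\mu)$ equals

$$2\sum_i\|w_i\|^2\,a^TF_i^{-1}a=2\Big(a_1^2+\frac{(a_2-ta_1)^2}{\mu}\Big)\sum_i\|w_i\|^2 .$$

Let $\mu$ and $\mu'$ correspond to values $t,t'\in[1,2]$ with $|t-t'|=\sqrt{8\gamma/k}$, and take $a=(1,t)$. The directions above form a subspace of dimension $jr$. On this subspace, $G(\mu')\succeq(1+\gamma)G(\mu)$, and therefore

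$$\hat G(\mu')\succeq G(\mu')/\gamma\succ G(\mu)\succeq\hat G(\mu).$$

Hence $\hat G(\mu')-\hat G(\mu)$ has rank at least $jr$. The interval $[1,2]$ contains $\lfloor\sqrt{k/(8\gamma)}\rfloor$ consecutive subintervals of the required length. The asymptotic form follows from $p\le4jr$, $d\le2r$, and $\nu\le4jk$. □

For constant $\gamma$, the choice $r=1$ gives $\Omega(\sqrt{p\nu})$ rank-one updates with blocks of order three. The choice $j=1$ gives $\Omega(p\sqrt\nu)$, which is as much as recomputing the Schur complement in every iteration. The proposition applies to methods that maintain a spectral approximation along the central path, and it is not a lower bound for all algorithms. Table 1 summarizes the comparison.

| Approach | Bounded blocks | Arbitrary blocks |
|---|---|---|
| Bordering (solves) | $\tilde O(p\sqrt\nu)$ | $\tilde O(p\sqrt\nu)$ |
| Tracking on the central path (rank-one updates, worst case) | $\Omega(\sqrt{p\nu})$ | $\Omega(p\sqrt\nu)$ |
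| Algorithm 2 (solves and rank-one updates) | $\tilde O(p+\sqrt\nu)$ | $\tilde O(p+p^{1/3}\sqrt\nu)$ |

Table 1: The cost of $p$ free variables. The examples behind the second row have $p=O(\nu)$.

## 7 Conclusion and Future Research

We have shown that an interior-point method can keep its scalings almost monotone without losing the $O(\sqrt\nu)$ iteration bound per digit. In exact arithmetic, and given a bound on the size of a solution, this lets free variables be handled with the unmodified normal matrix and far fewer than $p$ solves per iteration. For LP and for blocks of bounded size, their cost is additive up to logarithmic factors.

The main open question is whether $\tilde O(p+\sqrt\nu)$ solves suffice for large semidefinite blocks. Our exponent $1/3$ balances the $\sqrt\kappa$ gradient steps spent on (5) against the $q/\kappa$ updates per iteration caused by lowered eigenvalues. A faster way to solve the successive problems (5) would improve it directly. It would also be valuable to have a long-step version of Algorithm 1 and an analysis in floating-point arithmetic.
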